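# A Short Proof of Asymptotic Efficiency for Population Decoding with an Unfaithful Model

Claude

*Autonomous unpublished manuscript*

**This note gives a short proof of the theorem of Wu, Nakahara, and Amari (2001) on decoding correlated gaussian neurons. For uniform or limited-range correlation, maximum likelihood inference with the true model (FMLI) asymptotically attains the Cramér-Rao bound, and inference that ignores the correlation (UMLI) attains the generalized bound. We assume piecewise smooth tuning, uniformly spread preferred stimuli, and an identifiable stimulus in a compact interval. For uniform correlation we also assume, as those authors do, that the total mean activity is nearly flat. The two bounds agree asymptotically, provided in the uniform case that the tuning slopes cancel sufficiently. The proof rests on one elementary inequality and needs no central limit theorem, second derivative, or preliminary proof of consistency. It also gives convergence of all moments, under a mild rate condition for UMLI with uniform correlation.**

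## 1 Introduction

The accuracy of a population code is usually measured by the Cramér-Rao bound (Seung & Sompolinsky, 1993; Abbott & Dayan, 1999). When neurons are correlated, it is not obvious that a decoder can reach this bound, or that it must know the correlation to do so. Wu, Nakahara, and Amari (2001), hereafter WNA, compared maximum likelihood inference under the faithful model (FMLI) with inference under an unfaithful model that treats the neurons as independent (UMLI). They found that for uniform and limited-range correlation, each decoder reaches its own bound and the two errors agree in large populations (see also Wu, Nakahara, Murata, & Amari, 2000; Wu, Amari, & Nakahara, 2002).

WNA linearize the likelihood equation and then apply a law of large numbers and a central limit theorem. Their derivation presupposes that the estimate is near the stimulus and discards the Taylor remainder. For limited-range correlation, the two limit theorems are justified informally and by simulation.

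General statistical theory offers ways to complete such an argument. In nonlinear regression, one first proves consistency by a uniform law of large numbers and then controls the second derivative (Jennrich, 1969; Hannan, 1971; Gallant & Goebel, 1976). Convergence of the mean squared error takes a further tail estimate (Ibragimov & Has'minskii, 1981; Sieders & Dzhaparidze, 1987; for a recent treatment of independent samples, Barnes & Dytso, 2026). Hjort and Pollard (1993) obtain consistency and normality together by comparing the rescaled criterion with a parabola. They need a convex criterion, which bell-shaped tuning does not provide.

We keep the comparison with a parabola and replace convexity by the inequality

$$\left|\int_0^h Y(s)\,ds\right|\le(1+|h|)^{3/2}\int\frac{|Y(s)|}{(1+|s|)^{3/2}}\,ds, \tag{1.1}$$

which holds because $|s|\le|h|$ on the left. The left side will be the nonlinear part of the noise in the log-likelihood. Since $3/2>1$, the weight is integrable, and the last integral tends to zero by dominated convergence. Since $3/2<2$, the quadratic signal outgrows the noise. Consistency, normality, and convergence of moments then follow together.

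Bounding the noise by an envelope with a single random constant is an idea found in Kim and Pollard (1990, lemma 4.1), and an exponent below 2 plays the same role in van der Vaart and Wellner (1996, theorem 3.2.5). Those arguments cut the parameter set into shells and apply a maximal inequality on each. Here inequality 1.1, an elementary bound of Sobolev type, does both jobs. To evaluate the bounds, we use the classical principle that least squares loses nothing when the regressor is nearly an eigenvector of the covariance (Grenander & Rosenblatt, 1957; Anderson, 1970). No result from these works is assumed below.

Section 2.1 sets out the model, and section 2.2 states and proves the theorem. Section 3 applies it to triangular and gaussian tuning and shows why flatness is required. Section 4 concludes. The appendix evaluates the Riemann sums used in the proof.

## 2 The Asymptotic Efficiency of UMLI and FMLI

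### 2.1 The Encoding Model and the Two Decoders

The response of $N$ neurons to a stimulus $x$ is

$$r=f(x)+\sigma\xi,\qquad \xi\sim\mathcal N(0,A),\qquad f_i(t)=g(t-c_i), \tag{2.1}$$

with $\sigma>0$ fixed. WNA take $g$ even, which we do not need. The two correlation structures, each with a constant $\kappa$, are

$$\begin{aligned}
&\text{uniform:} && A=(1-c)I+c\mathbf 1\mathbf 1^T, && 0\le c<1, && \kappa=1-c;\\
&\text{limited range:} && A_{ij}=b^{|i-j|}, && 0<b<1, && \kappa=\frac{1+b}{1-b}.
\end{aligned} \tag{2.2}$$

Here $\mathbf 1$ is the vector of ones, and $b,c$ are fixed. A fixed $c<0$ cannot occur, since the eigenvalue $1+(N-1)c$ would become negative.

Let $\Theta$ be a compact interval with $x$ in its interior. The estimate $\hat x$ is any measurable minimizer over $\Theta$ of

$$L(t)=(r-f(t))^TW(r-f(t)), \tag{2.3}$$

where $W=I$ for UMLI and $W=A^{-1}$ for FMLI. Put

$$v=f'(x),\quad n=|v|^2,\quad Q=v^TWv,\quad G=v^TWAWv,\quad \tau=\frac{\sigma\sqrt G}{Q}. \tag{2.4}$$

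Thus $n$ is WNA's $NF_1(x)$. The number $\tau^2$ is the Cramér-Rao bound for FMLI and the generalized Cramér-Rao bound for UMLI (their equations 2.29 and 2.30).

All limits are as $N\to\infty$, and inequalities are meant for large $N$. The positive constants $C$ and $\gamma$ do not depend on $N$ and may change from line to line. We make the regularity assumptions explicit.

1. **Tuning.** The function $g$ is the integral of a function $g'$ that has bounded variation, has finitely many discontinuities, and satisfies $|g'(y)|\le C/(1+|y|)$.

2. **Uniform preferred stimuli.** The points $c_1\le\dots\le c_N$ fill an interval $J$ with density $\rho\to\infty$. That is, each bounded interval $K\subset J$ contains $\rho(|K|+o(1))$ of them, all lie in $J$, and no unit interval contains more than $C\rho$.

3. **Identifiability.** We have $\int_Jg'(x-y)^2dy>0$, and $\int_J[g(t-y)-g(x-y)]^2dy>0$ for every $t\ne x$ in $\Theta$.

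4. **Flatness (uniform correlation only).** The sum $S(t)=\sum_if_i'(t)$ satisfies, for some positive $\delta=\delta_N\to0$,
$$S(x)=o(n),\qquad |S(t)-S(x)|\le\delta\,(\sqrt n+n|t-x|)\quad(t\in\Theta). \tag{2.5}$$

For bounded $J$, the decay in assumption 1 is no restriction, and $n$, $\rho$, and $N$ have the same order, as in WNA. Allowing $J=\mathbb R$ also admits arrays that widen with $N$. Assumption 3 is automatic if $x\in J$ and $g$ has its only maximum at zero.

Assumption 4 expresses WNA's requirement that $\sum_if_i'/N$ and $\sum_if_i''/N$ tend to zero. Indeed, for bounded $J$ and continuous $g''$, the functions $\sum_if_i''/N$ are equicontinuous. Their convergence on $\Theta$ is therefore uniform, and equation 2.5 follows by integration. The extra term $\sqrt n$ admits tuning functions with corners.

### 2.2 The Decoding Errors

**Theorem.** *Under these assumptions, the following hold for both correlation structures.*

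*(i) For both decoders, $(\hat x-x)/\tau\to\mathcal N(0,1)$ in distribution. That is, FMLI is asymptotically efficient and UMLI is quasi-asymptotically efficient.*

*(ii) All moments converge as well, provided, for UMLI with uniform correlation, that $\delta\ln n\to0$. In particular, the bias is then $o(\tau)$ and $E(\hat x-x)^2\sim\tau^2$.*

*(iii) For both decoders,*

$$\tau^2\sim\frac{\kappa\sigma^2}{NF_1(x)}, \tag{2.6}$$

*provided, for UMLI with uniform correlation, that $S(x)=o(\sqrt n)$.*

The proviso in part iii is necessary when $c>0$ (see equation 2.14). It is weaker than the condition $S(x)=0$ that WNA use in equating the two errors. Their distributional results, equations 2.22 and 2.24, follow from parts i and iii. Their mean squared errors for limited-range correlation, equations 2.31 and 2.34, follow from parts ii and iii.

The heart of the proof is the following lemma, in which all objects depend on $N$. No independence is assumed.

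**Lemma.** *Let $\Lambda$ be an interval whose ends tend to $-\infty$ and $+\infty$, and let $\hat h$ minimize over $\Lambda$ the random function*

$$M(h)=P(h)-2Zh-2\int_0^hY(s)\,ds. \tag{2.7}$$

*Suppose that:*

- *$Z$ is standard gaussian;*
- *$Y$ is a measurable centered gaussian process whose variance is bounded uniformly in $s$ and $N$ and tends to zero for each fixed $s$;*
- *on an event $\Omega$, we have $P(0)=0$ and $P(h)\ge\gamma h^2$ for $|h|\ge1$, and $P(h)\to h^2$ uniformly over $\Omega$ and over bounded sets of $h$.*

*Then $(\hat h-Z)1_\Omega\to0$ in $L^m$ for every finite $m\ge1$.*

*Proof.* Let $R=\int_\Lambda|Y(s)|(1+|s|)^{-3/2}ds$. By Minkowski's inequality and dominated convergence,

$$\|R\|_m\le C_m\int_\Lambda\frac{\sqrt{\operatorname{Var}Y(s)}}{(1+|s|)^{3/2}}\,ds\to0.$$

We work on $\Omega$ and first compare $\hat h$ with $0$. If $|\hat h|\ge1$, then $M(\hat h)\le M(0)=0$ and inequality 1.1 give $\gamma\hat h^2\le(2|Z|+6R)|\hat h|^{3/2}$. So in every case

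$$|\hat h|\le1+\gamma^{-2}(2|Z|+6R)^2, \tag{2.8}$$

and the right side is bounded in every $L^m$.

Next we compare $\hat h$ with $Z$. By equation 2.8, both lie in a fixed interval $[-T,T]\subset\Lambda$, except with arbitrarily small probability. On that interval, $M(h)$ differs from $(h-Z)^2-Z^2$ by at most

$$\varepsilon=\sup_{|h|\le T}|P(h)-h^2|+2R(1+T)^{3/2}.$$

Hence $M(\hat h)\le M(Z)$ gives $(\hat h-Z)^2\le2\varepsilon$. It follows that $(\hat h-Z)1_\Omega\to0$ in probability. Being bounded in $L^{m+1}$, it also tends to zero in $L^m$. ∎

To apply the lemma, write $f(t)-f(x)=(t-x)u(t)$, where

$$u(t)=\int_0^1f'(x+s(t-x))\,ds,\qquad u(x)=v.$$

Replacing sums over neurons by integrals (see the appendix) shows that $n\to\infty$, that $n\le CN$, and that on $\Theta$,

$$|u(t)|^2\ge\gamma n,\qquad |f'(t)|^2\le Cn,\qquad |f'(t_N)-v|^2=o(n)\ \text{ if }t_N\to x. \tag{2.9}$$

Put $e(s)=f'(x+\tau s)-v$, so that

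$$f(x+\tau h)-f(x)=\tau h\,u(x+\tau h)=\tau\Big(hv+\int_0^he(s)\,ds\Big).$$

Expand equation 2.3 and use $\tau Q=\sigma\sqrt G$. The function $M(h)=[L(x+\tau h)-L(x)]/(\tau^2Q)$ then has exactly the form 2.7, with

$$P(h)=h^2\,\frac{u(x+\tau h)^TWu(x+\tau h)}{Q},\qquad Z=\frac{\xi^TWv}{\sqrt G},\qquad Y(s)=\frac{\xi^TWe(s)}{\sqrt G}. \tag{2.10}$$

It is minimized over $\Lambda=(\Theta-x)/\tau$ by $\hat h=(\hat x-x)/\tau$, and $Z$ is standard gaussian for every $N$.

Suppose now that

$$W\preceq CI,\qquad u(t)^TWu(t)\ge\gamma n\ \ (t\in\Theta),\qquad G\ge\gamma n,\qquad\tau\to0, \tag{2.11}$$

where $\preceq$ compares quadratic forms. Then $Q$ has the order of $n$, so $P(h)\ge\gamma h^2$. By equation 2.9, $|u(x+\tau h)-v|=o(\sqrt n)$ uniformly for bounded $h$, so $P(h)\to h^2$ uniformly there. If in addition

$$WAW\preceq CI, \tag{2.12}$$

then $\operatorname{Var}Y(s)\le C|e(s)|^2/n$, which is bounded and tends to zero by equation 2.9. The lemma, with $\Omega$ the whole sample space, then gives parts i and ii. It remains to examine the two matrices.

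#### 2.2.1 Uniform Correlation

The matrix $A$ acts as $\kappa$ on vectors orthogonal to $\mathbf 1$, and its remaining eigenvalue is at least $\kappa$. Hence for every vector $w$,

$$|w|^2-(\mathbf 1^Tw)^2/N\le\kappa\,w^TA^{-1}w\le|w|^2. \tag{2.13}$$

By flatness, $\sup_\Theta|S|=o(n)$, so $(\mathbf 1^Tu(t))^2/N=o(n)$ uniformly on $\Theta$. Thus $\kappa\,u^TA^{-1}u=|u|^2+o(n)$. For FMLI we have $WAW=W$ and $G=Q\sim n/\kappa$. Equations 2.6, 2.11, and 2.12 follow.

For UMLI,

$$Q=n,\qquad G=\kappa n+cS(x)^2,\qquad\tau^2=\frac{\kappa\sigma^2}{n}+\frac{c\sigma^2S(x)^2}{n^2}. \tag{2.14}$$

This gives part iii and equation 2.11. Equation 2.12 fails when $c>0$, so we separate the common noise as WNA do. Write $\xi=\sqrt\kappa\,\epsilon+\sqrt c\,\eta\mathbf 1$, where $\eta$ and the $\epsilon_i$ are independent standard gaussians. Then

$$Y(s)=\frac{\sqrt\kappa\,\epsilon^Te(s)}{\sqrt G}+\frac{\sqrt c\,\eta\,[S(x+\tau s)-S(x)]}{\sqrt G}. \tag{2.15}$$

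The first term has variance at most $|e(s)|^2/n$, so it can serve as $Y$ in the lemma. By flatness and $n\tau=\sigma\sqrt G$, the second is at most $\delta|\eta|(\kappa^{-1/2}+\sigma|s|)$ in absolute value. Move its contribution to $M$ into $P$. On $\Omega=\{|\eta|\le\delta^{-1/2}\}$, this changes $P(h)$ by at most $C\sqrt\delta\,(|h|+h^2)$, so the lemma still applies. Since $\Pr(\Omega^c)\le2e^{-1/(2\delta)}\to0$, part i follows.

Finally, $|\hat h|\le|\Theta|/\tau\le C\sqrt n$ always. The Cauchy-Schwarz inequality gives

$$E\big[|\hat h-Z|^m1_{\Omega^c}\big]\le C_m\,n^{m/2}e^{-1/(4\delta)}.$$

This tends to zero if $\delta\ln n\to0$, which proves part ii.

#### 2.2.2 Limited-Range Correlation

The numbers $b^{|k|}$ are the Fourier coefficients of $(1-b^2)/(1-2b\cos\theta+b^2)$, whose values lie in $[1/\kappa,\kappa]$. By Parseval's identity, $\kappa^{-1}I\preceq A\preceq\kappa I$. For either decoder, $W$ and $WAW$ obey the same bounds. Hence $Q$ and $G$ have the order of $n$, and equations 2.11 and 2.12 hold. This proves parts i and ii.

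For part iii, extend $v$ by zero to all integer indices. Its variation $V=\sum_i|v_{i+1}-v_i|$ is bounded, because $g'$ has bounded variation and the $c_i$ are ordered. Since $\kappa=\sum_{k\in\mathbb Z}b^{|k|}$,

$$(Av-\kappa v)_i=\sum_kb^{|k|}(v_{i+k}-v_i),\qquad |Av-\kappa v|\le V\sum_k|k|\,b^{|k|}=O(1). \tag{2.16}$$

Multiplying by $A^{-1}/\kappa$ gives $|A^{-1}v-v/\kappa|=O(1)$. Therefore $v^TAv\sim\kappa n$ and $v^TA^{-1}v\sim n/\kappa$, which is equation 2.6 for both decoders. The theorem is proved. ∎

## 3 Application to a Regular Array

Consider WNA's array $c_i=-D+2iD/(N+1)$, of density $\rho=(N+1)/(2D)$, with $\Theta\subset[-D,D]$. Both tuning functions below satisfy assumptions 1 to 3, so the theorem applies at once to limited-range correlation. For uniform correlation we must check flatness. Since $g'$ has bounded variation, comparing the sum with its integral gives, uniformly in $t$,

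$$S(t)=\rho\,[g(t+D)-g(t-D)]+O(1). \tag{3.1}$$

Whenever $S=O(1)$ on $\Theta$, flatness holds with $\delta=C/\sqrt n$, and both provisos of the theorem are met.

### 3.1 Triangular Tuning

Let $g(y)=\max(1-|y|/a,0)$. If $D\ge a+\max_\Theta|t|$, the bracket in equation 3.1 vanishes, and all parts of the theorem hold.

The variable $x+\tau Z$ is the linear expression derived in WNA's appendix by supposing that no corner of a tuning function lies between $x$ and $\hat x$. For large $N$, the corners are spaced at order $1/N$ while the error has order $N^{-1/2}$, so many corners are crossed. The lemma shows that the expression is still correct to first order.

### 3.2 Gaussian Tuning

Let $g(y)=\exp(-y^2/2a^2)$. This function never vanishes, so we let the array widen, for example with $D=\ln N$. Then $J=\mathbb R$, equation 3.1 gives $S=O(1)$ on $\Theta$, and all parts of the theorem hold.

If the array is cut off at a fixed $D$, as in WNA's simulations, then $\sum_if_i''(0)/N$ has a nonzero limit. Neither their flatness requirement nor ours then holds exactly.

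The requirement cannot simply be dropped. Suppose that $J$ is bounded, $c>0$, and $\int_J[g(t-y)-g(x-y)]\,dy\ne0$ for some $t\in\Theta$. For UMLI, $[L(t)-L(x)]/N$ is gaussian with bounded mean. Its variance is at least $4\sigma^2c\,[\mathbf 1^T(f(t)-f(x))/N]^2$, which stays away from zero. Hence $[L(\hat x)-L(x)]/N<-1$ with probability bounded away from zero. On the other hand, equation 2.9 gives

$$[L(\hat x)-L(x)]/N\ge-C\,|\hat x-x|\,|\xi|/\sqrt N,$$

and $E|\xi|^2=N$. Thus UMLI is not even consistent in this situation.

## 4 Conclusions and Discussions

The efficiency theorem follows from an exact expression for the rescaled log-likelihood, inequality 1.1, and two comparisons, $M(\hat h)\le M(0)$ and $M(\hat h)\le M(Z)$. The first comparison replaces both the consistency proof and the tail estimate. The second replaces the Taylor expansion and the law of large numbers. No central limit theorem is needed, because $Z$ is exactly gaussian, and neither covariance matrix is inverted explicitly.

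The theorem concerns the global maximizer of the likelihood on $\Theta$. WNA's expansion can also be read as a statement about a root of the likelihood equation near $x$, with $\sum_if_i'/N\to0$ and $\sum_if_i''/N\to0$ assumed only at $x$. The proof covers this reading too. For bounded $J$ and continuous $g''$, take $\Theta=[x-\ell,x+\ell]$ with $\ell\to0$ and $\ell/\tau\to\infty$. Equicontinuity gives flatness on this interval, and every step is unchanged. With probability tending to one, $\hat x$ is an interior point and hence a root.

The argument uses the fact that the stimulus is one-dimensional, through inequality 1.1. Like WNA's theorem, it also keeps $b$ fixed, so it does not address correlations whose range in neurons grows with $N$.

## Appendix: The Sums over Preferred Stimuli

We prove equation 2.9. Suppose that $|\psi_N(y)|\le C/(1+y^2)$ and that, outside a finite set, $\psi_N$ converges locally uniformly to a continuous function $\psi$. Then

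$$\frac1\rho\sum_i\psi_N(c_i)\to\int_J\psi(y)\,dy. \tag{A.1}$$

Indeed, by assumption 2, the terms with $|c_i|>T$ contribute $O(1/T)$, and small intervals around the finite set contribute arbitrarily little. On what remains, $\psi_N$ is uniformly close to a step function, for which the limit is assumption 2 itself.

By assumption 1, $g'(t-y)^2\le C/(1+y^2)$ for all $t\in\Theta$. This gives $n\le CN$ and $|f'(t)|^2\le C\rho$. It also supplies the bound on $\psi_N$ in the two applications below.

First, $u_i(t)=w_t(c_i)$, where $w_t(y)=\int_0^1g'(x-y+s(t-x))\,ds$. If $t_N\to t$ in $\Theta$, then $w_{t_N}\to w_t$ locally uniformly away from the discontinuities of $g'(x-\cdot)$. By equation A.1,

$$|u(t_N)|^2/\rho\to\int_Jw_t(y)^2dy,$$

and the limit is positive by assumption 3. Taking $t_N=x$ shows that $n$ has the order of $\rho$. Every sequence in $\Theta$ has a convergent subsequence, so it also follows that $\inf_\Theta|u|^2\ge\gamma n$.

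Second, if $t_N\to x$, take $\psi_N(y)=[g'(t_N-y)-g'(x-y)]^2$ and $\psi=0$. Equation A.1 gives $|f'(t_N)-v|^2=o(n)$.
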